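# Counting by Depth: A Short Proof of the HCT Regret Bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner repeatedly picks an arm $X_t$ from a space $\mathcal X$ and collects a reward $Y_t\in[0,1]$, whose law may depend on everything observed so far. Let $f(x)$ be the long-run average reward of playing $x$ forever, and put $f_{\sup}=\sup_x f(x)$ and $\Delta(x)=f_{\sup}-f(x)$. The regret after $n$ pulls is

$$\mathcal R_n=nf_{\sup}-\sum_{t=1}^nY_t .$$

The extended abstract of Anonymous (n.d.), called *the source* below, proposes the *High Confidence Tree* (HCT) algorithm for this problem. Under mixing and smoothness assumptions it announces

$$\mathbb E(\mathcal R_n)=O\big((\log n)^{1/(d+2)}n^{(d+1)/(d+2)}+\log n\big),$$

where $d$ is the near-optimality dimension, and it defers the proof. For independent rewards this rate goes back to Kleinberg et al. (2008) and Bubeck et al. (2011). The closest proof we know is that of Azar et al. (2014), who obtain the rate with high probability for another version of HCT. Their confidence levels depend on time and are periodically refreshed, and their analysis needs a concentration inequality for a random number of episodes of random lengths. Shang et al. (2019) and Li et al. (2021) give further analyses of that version for independent noise.

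We give a short proof of the announced bound for the source's algorithm. Its only outside ingredient is Hoeffding's lemma. The statement needs two qualifications, and Sec. 4 shows that it is false if either is dropped.

- The mixing constant $\tau$ given to HCT must not be too small, and we take $\tau\ge1/2$. This excludes no environment, since a valid $\tau$ can always be increased, and the same $d$ remains admissible.
- Dimension $d$ must mean that the relevant packing numbers are $O(\varepsilon^{-d})$, which is how the source uses it. If $d$ is defined only as a limiting exponent, the bound holds with any $d'>d$.

Two observations make the proof short. First, the pulls of a node can be cut into uninterrupted blocks of *deterministic* lengths, so an ordinary Chernoff bound suffices and random episode counts never enter the concentration step. Second, failures can be indexed by *depth* instead of time. The chance of ever creating a bad node at a given depth is small enough to pay for every node at that depth. No failure event over time, refresh analysis or Cauchy–Schwarz step is needed.

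The other ideas are borrowed. The optimism inequality and the cut at a critical depth are standard (Kleinberg et al., 2008; Bubeck et al., 2011; Munos, 2011), and Grill et al. (2015) count near-optimal cells as we do. Martingale proofs of Hoeffding bounds for mixing sequences are classical (Glynn and Ormoneit, 2002), and concentration across episodes in this model is due to Azar et al. (2014). The logarithmic bound on the depth is noted in the source.

## 2 Background

We restate the source's assumptions, correcting two misprints. All sets and maps are measurable, and logarithms are natural.

### 2.1 Statistical Assumption

The law of $Y_t$ is determined by $X_t$ and the earlier pulls and observations. Any randomization by the learner affects it only through the arms pulled.

**Assumption 1 (Mixing).** *There is $\tau>0$ such that, after any history $\mathcal H_0$, the rewards $Y_1,\dots,Y_b$ of any $b$ consecutive pulls of any arm $x$ satisfy*[^1]

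$$\Big|\,\mathbb E\Big[\sum_{t=1}^b\big(Y_t-f(x)\big)\,\Big|\,\mathcal H_0\Big]\Big|\le\tau .$$

Since this holds after every history, it also applies from a stopping time, to an arm and a length determined by the past.

[^1]: The source prints $f(x)$ outside the sum. The form above is that of Azar et al. (2014).

### 2.2 Geometrical Assumptions

Each node $v$ of an infinite binary tree carries a *cell* $\mathcal P_v\subset\mathcal X$. The root has depth $0$ and cell $\mathcal X$, and each cell is partitioned by the cells of its two children. Let $l$ be a dissimilarity on $\mathcal X$, that is, $l\ge0$ and $l(x,x)=0$.

**Assumption 2 (Smoothness).** *There are $\nu_1,\nu_2>0$ and $\rho\in(0,1)$ such that:*

*(a) $l(x,y)\le\nu_1\rho^h$ whenever $x,y$ lie in one cell of depth $h$;*

*(b) each cell of depth $h$ contains an $l$-ball of radius $\nu_2\rho^h$, and these balls are pairwise disjoint;*

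*(c) $\Delta(x)\le\Delta(y)+\max\{\Delta(y),l(x,y)\}$ for all $x,y\in\mathcal X$.*[^2]

[^2]: This is the weak Lipschitz condition of Bubeck et al. (2011). The source's display has unbalanced braces. Its other possible reading, $\Delta(x)\le\max\{\Delta(y),l(x,y)\}$, implies (c), so it is covered too.

We use (a) and (c) only through their consequence

$$\Delta(x)\le\Delta(y)+\max\{\Delta(y),\nu_1\rho^h\}\qquad\text{for }x,y\text{ in one cell of depth }h. \tag{1}$$

Let $\mathcal N_c(\varepsilon)$ be the largest number of disjoint $l$-balls of radius $\varepsilon$ contained in $\{x:\Delta(x)\le c\varepsilon\}$. We say that $f$ has *$c$-near-optimality dimension at most $d$*, where $d\ge 0$, if

$$\mathcal N_c(\varepsilon)=O(\varepsilon^{-d})\qquad\text{as }\varepsilon\to0. \tag{2}$$

## 3 Algorithm

The source's sample sizes and confidence widths are

$$L_H=\log\big(9(2/\rho^2)^{2H}\big),\qquad m_{h,H}=\lceil\rho^{-2h}L_H\rceil,\qquad \beta_h=(2\sqrt2+\rho^h)\tau\rho^h .$$

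When HCT creates a node $v$, it fixes an arm $x_v\in\mathcal P_v$, possibly at random. If $v$ is a leaf of depth $h$ whose rewards so far have average $\widehat\mu_v$, its index is

$$U_v=\widehat\mu_v+\beta_h+\nu_1\rho^h .$$

The first phase expands the root, and phases repeat forever.

> **Algorithm 1** One phase of HCT.
>
> 1. Select a leaf of largest index and *expand* it, that is, add its two children to the tree.
> 2. Let $H$ be the depth of the resulting tree.
> 3. Visit the leaves in turn. At a leaf $v$ of depth $h$, pull $x_v$ until $v$ has $m_{h,H}$ pulls in total, and update $U_v$.

As in the source's description, a leaf that already has its quota is not pulled.

### 3.1 Main Result

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let (2) hold for $c=4(3\tau+\nu_1)/\nu_2$, or merely for some $c\ge2\nu_1/\nu_2$. Run HCT with mixing constant $\max\{\tau,1/2\}$. Then, for $n\ge2$,*

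$$\mathbb E(\mathcal R_n)=O\big((\log n)^{1/(d+2)}n^{(d+1)/(d+2)}+\log n\big).$$

Implied constants depend only on $\tau,\nu_1,\nu_2,\rho,d$ and the constants in (2).

### 3.2 Proof

Assumption 1 survives an increase of $\tau$, and the condition $c\ge2\nu_1/\nu_2$ does not involve $\tau$. We may therefore assume $\tau\ge1/2$.

For a node $v$ of depth $h\ge1$ and for $j\ge0$, *block $j$ of $v$* consists of its pulls numbered $m_{h,j-1}+1,\dots,m_{h,j}$, where $m_{h,-1}=0$. HCT stops pulling $v$ only when its count equals some $m_{h,j}$. So a block, once begun, is played without interruption. (A new leaf plays several blocks back to back.) Since $L_j\ge j+1$,

$$j+1\le\rho^{2h}m_{h,j}. \tag{3}$$

Let $S_{v,H}$ be the sum of $Y_t-f(x_v)$ over blocks $0,\dots,H$ of $v$. A block that is never played contributes $0$.

**Lemma 1.** *For every node $v$ of depth $h\ge1$ and every $H\ge0$,*

$$\mathbb P\big(|S_{v,H}|>\beta_hm_{h,H}\big)\le2e^{-L_H}.$$

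*Proof.* Condition on the past at the start of a block of length $b$. Let $S$ be the sum of $Y_t-f(x_v)$ over this block, and let $M_i$ be the conditional expectation of $S$ after $i$ of its pulls. By Assumption 1, the martingale $M_i$ is within $\tau$ of the sum of the first $i$ terms. Hence $|M_0|\le\tau$, and, given the first $i-1$ pulls, $M_i$ lies in an interval of length $1+2\tau\le4\tau$.

Hoeffding's (1963) lemma states that a centered variable $Z$ confined to an interval of length $a$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2a^2/8}$. Applying it to the $b$ increments gives, for $\lambda>0$,

$$\mathbb E\big[e^{\pm\lambda S}\mid\text{past}\big]\le\exp(\lambda\tau+2\lambda^2\tau^2b).$$

This bound is deterministic and at least $1$, so it also covers a block that is never played. Put $m=m_{h,H}$. Conditioning successively on the starts of blocks $H,\dots,0$ and using (3), we get

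$$\mathbb E\,e^{\pm\lambda S_{v,H}}\le\exp(\lambda\tau\rho^{2h}m+2\lambda^2\tau^2m).$$

With $\lambda=\rho^h/(\sqrt2\,\tau)$, Markov's inequality bounds each tail by

$$\exp(-2\sqrt2\,\lambda\tau\rho^hm+2\lambda^2\tau^2m)=\exp(-\rho^{2h}m)\le e^{-L_H}.\qquad\square$$

Put $A=2(8\tau+\nu_1)/\rho$. Call a node of depth $h$ *good* if $\Delta\le A\rho^h$ throughout its cell, and *bad* otherwise. This property is not random. Nodes of depth $1$ are good, because $\Delta\le1\le A\rho$.

**Lemma 2.** *There are $O(\rho^{-dh})$ good nodes of depth $h$.*

*Proof.* Fix $k\ge0$ with $A\rho^k\le\nu_1$. It suffices to treat large $h$. The ancestor at depth $g=h-k$ of a good node contains a point with $\Delta\le\nu_1\rho^g$. By (1), $\Delta\le2\nu_1\rho^g\le c\nu_2\rho^g$ on the whole cell of that ancestor. By Assumption 2(b) there are at most $\mathcal N_c(\nu_2\rho^g)=O(\rho^{-dh})$ such ancestors, and each has $2^k$ descendants of depth $h$. $\square$

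**Lemma 3.** *For $h\ge1$, the probability that HCT ever creates a bad node of depth $h+1$ is at most $(\rho^4/2)^h$.*

*Proof.* Apply Lemma 1 to every $H\ge h$ and every node of depth between $1$ and $H$. The probability that any of these estimates fails is at most

$$\sum_{H\ge h}2^{H+1}\cdot2e^{-L_H}=\frac49\sum_{H\ge h}(\rho^4/2)^H\le(\rho^4/2)^h .$$

Suppose that none fails, and that a leaf $w$ of depth $h$ is selected. At that moment the tree has some depth $H\ge h$, and each leaf has played exactly its blocks $0,\dots,H$. So every leaf $u$, of depth $g$ say, satisfies $|\widehat\mu_u-f(x_u)|\le\beta_g$.

The finitely many leaves cover $\mathcal X$, so one of them, $u$, has $\inf_{\mathcal P_u}\Delta=0$. For this leaf (1) gives $\Delta(x_u)\le\nu_1\rho^g$, and therefore

$$f_{\sup}\le U_u\le U_w\le f(x_w)+2\beta_h+\nu_1\rho^h .$$

Since $\beta_h\le4\tau\rho^h$, we get $\Delta(x_w)\le(8\tau+\nu_1)\rho^h$. By (1) again, $\Delta\le A\rho^{h+1}$ on $\mathcal P_w$, so both children of $w$ are good. $\square$

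*Proof of Theorem 1.* Let $h_t$ be the depth of the node pulled at time $t$. Split the first $n$ pulls into blocks, truncating the last one. The arm and truncated length of a block are known when it begins. By Assumption 1, its conditional expected contribution to $\sum_t(f(X_t)-Y_t)$ is at most $\tau$. By (3), applied to each node, at most $\sum_{t\le n}\rho^{2h_t}$ blocks are complete, and at most one more has begun. Hence

$$\mathbb E(\mathcal R_n)\le\tau+\mathbb E\sum_{t=1}^n\big(\Delta(X_t)+\tau\rho^{2h_t}\big).$$

In this sum a pull costs $O(\rho^h)$ at a good node of depth $h$, and $O(1)$ at a bad node.

The tree reaches depth $H\ge2$ only after a node of depth $H-1$ has been pulled at least $\rho^{-2(H-1)}$ times. During the first $n$ pulls we therefore have

$$H\le1+\frac{\log n}{2\log(1/\rho)}, \tag{4}$$

so each node of depth $h$ is pulled $O(\rho^{-2h}\log n)$ times.

Fix $\varepsilon\in(0,1)$. Good nodes with $\rho^h\le\varepsilon$ cost $O(n\varepsilon)$ in total. By Lemma 2, the other good nodes cost

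$$O\Big(\sum_{h:\,\rho^h>\varepsilon}\rho^{-dh}\cdot\rho^h\cdot\rho^{-2h}\log n\Big)=O\big(\varepsilon^{-(d+1)}\log n\big).$$

By Lemma 3, the bad nodes cost, in expectation,

$$O\Big(\sum_{h\ge1}(\rho^4/2)^h\cdot2^{h+1}\cdot\rho^{-2(h+1)}\log n\Big)=O(\log n).$$

Taking $\varepsilon=(\log n/n)^{1/(d+2)}$ proves the theorem. $\square$

## 4 Discussion

The proof is complete. We now show that the two qualifications in Sec. 1 cannot be dropped.

Both examples use $\mathcal X=\{0,1\}^{\mathbb N}$, with the cells of depth $h$ given by the first $h$ coordinates. Let $l(x,y)=\nu2^{-k}$, where $k$ is the length of the longest common prefix of $x$ and $y$. Assumption 2(a) and (b) hold with $\rho=1/2$ and $\nu_1=\nu_2=\nu$. In both examples $\Delta(x)\le\max\{\Delta(y),l(x,y)\}$, so (c) holds on either reading.

**Small mixing constants.** The source allows any $\tau>0$. But the index of HCT has no other allowance for noise, and too little exploration is known to cause polynomial regret (Audibert et al., 2009).

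Let $q=1/50$ and $\nu=q/2$. Arms beginning with $0$ give independent Bernoulli($q$) rewards, and all other arms give the constant $q/2$. Assumption 1 holds for every $\tau>0$, and (2) holds with $d=1$.

Run HCT with $\tau\le q/8=1/400$, and let $v$ be the depth-one node containing the optimal arms. While $v$ has returned only zeros, $U_v<2\tau+q/4\le q/2$. Every other leaf has index above $q/2$, so $v$ is not expanded. By (4), $v$ is pulled at most $m=12\log n+O(1)$ times in $n$ steps. Thus, with probability at least $(1-q)^m=\Omega(n^{-1/4})$, at least $n-m$ pulls have gap $q/2$. Here $\mathbb E(\mathcal R_n)=\mathbb E\sum_t\Delta(X_t)$, so $\mathbb E(\mathcal R_n)=\Omega(n^{3/4})$. This contradicts the announced $O(n^{2/3}(\log n)^{1/3})$.

Some floor on $\tau$ is therefore necessary. We do not claim that $1/2$ is the smallest one.

**Dimension as a limiting exponent.** Suppose $d$ is only the infimum of the exponents satisfying (2), as in Bubeck et al. (2011). Then Theorem 1 applies to every $d'>d$, but the bound can fail at $d$ itself.

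Take $\nu=1$ and $\tau=1/2$. Let $K$ be the set of sequences that vanish outside the square positions $1,4,9,\dots$, and give arm $x$ the deterministic reward $1-\min_{y\in K}l(x,y)$. Exactly $N_h=2^{\lfloor\sqrt h\rfloor}$ cells of depth $h$ meet $K$, so the limiting exponent is $0$.

A leaf $v$ of depth $h$ has $U_v-1\le3\cdot2^{-h}-\Delta(x_v)$. If its cell meets $K$, it also has $U_v-1\ge2^{-h}$. Some leaf always meets $K$, so a selected leaf of depth $h\ge1$ has $\Delta(x_v)<3\cdot2^{-h}$, which forces its parent to meet $K$. The tree therefore has $O(N_h)$ nodes of depth $h$. In every run, a leaf of depth $H$ is first selected within $n_H$ pulls, for a deterministic $n_H=O(N_H4^HH)$.

At that moment the same two index bounds show that every leaf meeting $K$ has depth at least $H-1$. So all $N_{H-2}$ cells of depth $H-2$ that meet $K$ have been expanded. If $H-1$ is not a square, each of them has a child with gap $2^{-(H-2)}$ that has been pulled at least $4^{H-1}H$ times. Hence

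$$\mathcal R_{n_H}\ge N_{H-2}\,2^HH,\qquad\text{whereas}\qquad\sqrt{n_H\log n_H}=O\big(\sqrt{N_H}\,2^HH\big).$$

The ratio is unbounded, so the regret is not $O(\sqrt{n\log n})$.

**Other versions of HCT.** Theorem 1 concerns the expected regret of Algorithm 1. The high-probability theorems of Azar et al. (2014) concern a different sampling rule, with smoothness assumed only at a maximizer, and we do not reprove them.

## References

Anonymous (n.d.). "God doesn't play dice with the world": Time to move beyond i.i.d. assumption. Extended abstract.

Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410:1876–1902.

Azar, M. G., Lazaric, A., and Brunskill, E. (2014). Online stochastic optimization under correlated bandit feedback. In *ICML*. arXiv:1402.0562.

Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *Journal of Machine Learning Research*, 12:1655–1695.

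Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 56:143–146.

Grill, J.-B., Valko, M., and Munos, R. (2015). Black-box optimization of noisy functions with unknown smoothness. In *NIPS*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. In *STOC*, pages 681–690.

Li, W., Wang, C.-H., Cheng, G., and Song, Q. (2021). Optimum-statistical collaboration towards general and efficient black-box optimization. arXiv:2106.09215.

Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *NIPS*, pages 783–791.

Shang, X., Kaufmann, E., and Valko, M. (2019). General parallel optimization without a metric. In *ALT*, pages 762–788.
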